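# Reweighted multidimensional scaling of metric space data with arbitrary outlying objects

Claude

*Autonomous unpublished manuscript*

**Abstract**

A few outlying objects can ruin classical multidimensional scaling, and in a non-Euclidean space each of them corrupts a row and a column of an indefinite matrix. Given any symmetric dissimilarity matrix, we take as benchmark the smallest strain that $p$-dimensional classical scaling attains after $m$ objects are deleted. A polynomial-time reweighting procedure matches this benchmark on the objects it keeps, if it may delete $\lceil(2+\varepsilon)m\rceil$ objects and use $O(p/\varepsilon^2)$ pseudo-Euclidean coordinates. With $p$ Euclidean coordinates, it comes within a factor $1+\varepsilon$ after deleting $O(pm/\varepsilon)$ objects. For fixed $p$ and $\varepsilon$, a slower enumeration does so after deleting $2m$. All three bounds carry an additive tolerance that enters the running time logarithmically. Conversely, if P ≠ NP, no algorithm polynomial in $p$ achieves constant factors with Euclidean coordinates, however many it uses. Under the Unique Games Conjecture, the factor 2 cannot be lowered in any fixed dimension. The main tool is an inequality between the leverages of the bulk and those of the outliers, valid for every symmetric matrix.

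**Keywords** Distance matrix · Leverage · Multidimensional scaling · Outlier detection · Trimming

**Mathematics Subject Classification** 62H25 · 62G35 · 68W25

## 1 Introduction

Samples of shapes, networks and covariance matrices are often analyzed through their pairwise distances alone. The usual first step is classical multidimensional scaling (MDS), which turns the distances into coordinates by minimizing a least squares criterion called strain (Mardia et al. 1979). A single remote object can dominate this criterion.

Heinonen et al. (2025) proposed weighted kernel point projection (WKPP) to obtain a robust embedding and detect outliers at the same time. WKPP extracts the leading MDS coordinates and then repeatedly reweights the objects by their Mahalanobis distances. Its detection guarantee covers one iteration in one dimension, with the bulk and the outliers forming two tight clusters. Its convergence theorem covers a regularized iteration without centering. This leaves open whether reweighting can recover the embedding of the bulk when the space, the bulk and the outliers are all arbitrary.

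We show that it can, for all but a controlled number of objects, once the iteration is changed in three ways. The embedding is recomputed from the weighted distances at each step, negative eigenvalues count on a par with positive ones, and an object is down-weighted only until its leverage reaches a fixed cap. In the spirit of least trimmed squares (Rousseeuw 1984), we compare the result with the best strain attainable after deleting $m$ objects.

Most work on robust MDS concerns corrupted *distances* (Cayton and Dasgupta 2006; Forero and Giannakis 2012; Blouvshtein and Cohen-Or 2018). Recovery theorems such as that of Deng and Wang (2025) require an incoherent configuration and few corruptions in each row, which excludes outlying *objects*. Such objects can be flagged by metric depths (Geenens et al. 2023) or robust kernel covariance estimators (Schreurs et al. 2021), but these methods give no bound on the strain.

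For vector data, Bhaskara and Kumar (2018) approximate trimmed principal component analysis using extra dimensions and $(1+\varepsilon)m$ deletions; see also Deshpande and Pratap (2020). There each outlier occupies one column of the data matrix. In a distance matrix it also occupies a row, so no column is clean.

The closest work is on metric embedding with outliers. When all but $m$ objects embed *exactly* in $\mathbb R^p$, Sidiropoulos et al. (2017) find such an embedding of all but $2m$ objects in time $n^{O(p)}$. They also show that the factor 2 is optimal under the Unique Games Conjecture. Bentert et al. (2025) reduce the time to $2^pn^{O(1)}$. For inexact data of unit diameter, Sidiropoulos et al. turn a maximal error $\eta$ into an error of order $\sqrt\eta$. The diameter includes the outliers, so remote outliers weaken this bound. Chawla and Sheridan (2024) treat multiplicative distortion without a bound on the dimension, and lose a polylogarithmic factor in the number of deletions. We know of no earlier polynomial-time multiplicative guarantee for trimmed strain in general metric spaces.

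Our contributions are the following. The strain bounds concern the retained objects and hold up to an arbitrarily small additive tolerance.

- We prove that, under any weights, the total leverage of a subset exceeds that of its complement by at most the subset's own effective dimension.
- We deduce that reweighting matches the optimal trimmed strain with $\lceil(2+\varepsilon)m\rceil$ deletions and $O(p/\varepsilon^2)$ pseudo-Euclidean coordinates. With $O(pm/\varepsilon)$ deletions and $p$ Euclidean coordinates, it comes within a factor $1+\varepsilon$.
- We prove that the modified iteration, centering included, decreases a convex objective and converges, and we bound its number of steps.
- We show that a Euclidean fit within a factor $1+\varepsilon$, with $2m$ deletions, is computable in polynomial time for fixed $p$ and $\varepsilon$. When $p$ is part of the input, constant factors are NP-hard to achieve.

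Section 2 states the main results. Section 3 describes the iteration and its guarantees, Sect. 4 gives two examples, and Sect. 5 discusses limitations. Appendix A collects auxiliary facts and Appendix B contains the proofs.

## 2 Trimmed strain and its approximability

Let $\mathbf D$ be the $n\times n$ matrix of squared distances and put $\mathbf K=-\mathbf D/2$. For kernel data, let $\mathbf K$ be the kernel matrix. Our upper bounds use only the symmetry of $\mathbf K$. For a set $S$ of objects, let $\mathbf H_S$ be the centering matrix and $\mathbf A_S=\mathbf H_S\mathbf K_{SS}\mathbf H_S$. We write $\mathbf A$ when $S$ is the whole sample.

**Definition 1** The *strain* of $S$ in dimension $p$ is
$$
\sigma_p(S)=\min_{\mathbf B,\mathbf u}\ \sum_{i,j\in S}(K_{ij}-B_{ij}-u_i-u_j)^2, \tag{1}
$$
where $\mathbf u$ is any vector and $\mathbf B$ is positive semi-definite of rank at most $p$. The *signed strain* $\sigma_p^\pm(S)$ is the same minimum over all symmetric $\mathbf B$ of rank at most $p$. The *trimmed strains* are
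$$
\tau=\min_{|S|\ge n-m}\sigma_p(S),\qquad \tau^\pm=\min_{|S|\ge n-m}\sigma_p^\pm(S)\le\tau .
$$

Minimizing over $\mathbf u$ amounts to double centering. Thus $\sigma_p(S)$ is the sum of the squared eigenvalues of $\mathbf A_S$ other than the $p$ largest positive ones, and classical MDS attains it. For $\sigma_p^\pm(S)$, one omits the $p$ eigenvalues of largest modulus instead. The corresponding coordinates are *pseudo-Euclidean*: those with negative eigenvalues enter the fitted squared distances with a minus sign (Goldfarb 1984; Pękalska and Duin 2005).

Running times in the next theorem count arithmetic operations, elementary functions, eigendecompositions and, in part (c), linear programs of polynomial size.

**Theorem 1** *Let $\mathbf K$ be any real symmetric matrix, and let $1\le p\le n$, $1\le m<n$, $\varepsilon\in(0,1]$ and $\delta>0$ be given. For each of the following, one can compute a set $T$ of objects that satisfies it.*

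*(a) $n-|T|\le\lceil(2+\varepsilon)m\rceil$ and $\sigma_q^\pm(T)\le\tau^\pm+\delta$, where $q=\lfloor135(p+1)/\varepsilon^2\rfloor$.*

*(b) $n-|T|\le\lceil13(p+2)m/\varepsilon\rceil$ and $\sigma_p(T)\le(1+\varepsilon)\tau+\delta$.*

*(c) $n-|T|\le2m$ and $\sigma_p(T)\le(1+\varepsilon)\tau+\delta$.*

*In (a) and (b), the running time is polynomial in $n$, $1/\varepsilon$ and $\log(2+\|\mathbf A\|_F^2/\delta)$. In (c), it is polynomial in $n$ and this logarithm for fixed $p$ and $\varepsilon$.*

Parts (a) and (b) use one reweighting procedure with two parameter settings. Part (c) uses enumeration. None of them needs to know $\tau$, and the magnitude of the outliers affects only the running time.

The fit also agrees with the one we would have obtained had the outliers been known.

**Corollary 1** *Let $T$ come from any part of Theorem 1, with optimal fit $\hat{\mathbf B}$ of the corresponding type. Let $S$ be any set of at least $n-m$ objects, let $\mathbf B$ attain $\sigma_p(S)$, and suppose that $G=S\cap T$ is non-empty. Then*
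$$
\|\mathbf H_G(\hat{\mathbf B}_{GG}-\mathbf B_{GG})\mathbf H_G\|_F\le(2+\varepsilon)\sqrt{\sigma_p(S)}+\sqrt\delta .
$$

Each part of Theorem 1 concedes something: Euclidean coordinates in (a), the number of deletions in (b), and the dependence of the running time on $p$ in (c). Some concession is necessary. Call an algorithm *efficient* if, on metrics with integer squared distances, it runs in time polynomial in the input length and $\log(1/\delta)$.

**Theorem 2** *Fix $\alpha\in(0,1/2)$, $C\ge1$ and $q\ge1$.*

*(i) It is NP-hard to distinguish $n$-point metric spaces that contain a Euclidean subset of at least $(1-\alpha)n$ points from those that contain no Euclidean subset of at least $\alpha n$ points. If P ≠ NP, no efficient algorithm always returns $T$ with $n-|T|\le Cm$ and $\sigma_n(T)\le C\tau+\delta$.*

*(ii) If P ≠ NP and the Unique Games Conjecture holds, no efficient algorithm always returns $T$ with $n-|T|\le(2-\alpha)m$ and $\sigma_q^\pm(T)\le C\tau+\delta$. This holds even for $p=2$ and $m\le\alpha n$.*

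By (i), additional Euclidean coordinates cannot replace the negative ones in Theorem 1(a). Part (ii) extends the vertex cover reduction of Sidiropoulos et al. (2017) to pseudo-Euclidean coordinates.

## 3 Balanced reweighting

### 3.1 Weighted scaling and leverages

For a non-zero vector $\mathbf w$ of non-negative weights, put $\mathbf W=\operatorname{diag}(\mathbf w)$, $\pi_i=w_i/\sum_jw_j$ and $v_i=\sqrt{\pi_i}$. Weighted MDS diagonalizes
$$
\mathbf A(\mathbf w)=(\mathbf I-\mathbf v\mathbf v^\top)\,\mathbf W^{1/2}\mathbf K\mathbf W^{1/2}\,(\mathbf I-\mathbf v\mathbf v^\top).
$$
We write $\mathbf w_S$ for $\mathbf w$ with the entries outside $S$ set to zero. In particular, $\mathbf A(\mathbf 1_S)$ is $\mathbf A_S$ padded with zeros.

Fix a *resolution* $\lambda>0$ and let $\phi_\lambda(x)=x^2/(\lambda^2+x^2)$. The *leverage* of object $i$ is
$$
\ell_i=\pi_i+[\phi_\lambda\{\mathbf A(\mathbf w)\}]_{ii}, \tag{2}
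$$
and we write $\ell(S)=\sum_{i\in S}\ell_i$. This is a centered ridge leverage score (Alaoui and Mahoney 2015) of the squared matrix.

To see the link with WKPP, let $(\alpha_j,\mathbf e_j)$ be the eigenpairs of $\mathbf A(\mathbf w)$ with $\alpha_j\ne0$. For positive weights, the MDS coordinates are $z_{ij}=(|\alpha_j|/w_i)^{1/2}e_{ji}$, and
$$
\ell_i=\pi_i(1+b_i),\qquad b_i=\sum_j\phi_\lambda(\alpha_j)\frac{z_{ij}^2}{\operatorname{Var}_\pi(z_{\cdot j})}.
$$
So $b_i$ is a squared Mahalanobis distance. A smooth cut-off in $|\alpha_j|$ replaces the truncation to $p$ leading coordinates.

**Definition 2** Fix a cap $\mu\ge2/n$ and a tolerance $c\ge1$. Weights $\mathbf w\in(0,1]^n$ are *$c$-balanced* if $\ell_i\le c\mu$ for all $i$, and $\ell_i\ge\mu/c$ whenever $w_i<1$. They are *balanced* if this holds with $c=1$.

Balanced weights satisfy $w_i=\min\{1,\mu\sum_jw_j/(1+b_i)\}$, as in Huber-type M-estimation (Maronna 1976). Cohen et al. (2015) cap the leverages of the rows of a data matrix in the same way.

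> **Algorithm 1** Balanced reweighting
>
> **Data:** symmetric matrix $\mathbf K$
> **Parameters:** resolution $\lambda>0$, cap $\mu\ge2/n$, tolerance $c\in(1,2]$
>
> 1. Set $\mathbf w=\mathbf 1$.
> 2. Compute the leverages (2). If $\mathbf w$ is $c$-balanced, return it.
> 3. Replace every $w_i$ by $w_i'=\min\{1,\,w_i\sqrt{\mu/\ell_i}\}$ and go to step 2.

### 3.2 Outlier detection guarantee

In a Euclidean space, adding observations can only lower the ordinary leverages of those already present. In a general metric space, outliers can raise the leverages of the bulk. The next theorem shows that they must then carry at least as much leverage as they create.

**Theorem 3** *For every symmetric $\mathbf K$, every $\lambda>0$, every $\mathbf w\in(0,1]^n$ and every non-empty set $S$,*
$$
\ell(S)-\ell(S^c)\ \le\ 1+\operatorname{tr}\phi_\lambda\{\mathbf A(\mathbf w_S)\}\ \le\ p+1+\sigma_p^\pm(S)/\lambda^2 . \tag{3}
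$$

The upper bounds involve no distance to any object outside $S$. Spectral filters in robust estimation rest on the related principle that outliers carry a fixed share of a score (Diakonikolas et al. 2019), and Acharya et al. (2022) apply it to corrupted nodes of a random graph. Inequality (3) needs no model for the bulk.

**Corollary 2** *If $\mathbf w$ is balanced and $|S|=n-m$, then at most $m+\{p+1+\sigma_p^\pm(S)/\lambda^2\}/\mu$ objects of $S$ have $w_i<1$.*

For example, take $\mu=r/n$ and $\lambda^2\ge\sigma_p^\pm(S)$. Then at least $n-2m-(p+2)n/r$ bulk objects keep full weight. For large $r$, this is informative at any contamination level below one half.

Outliers that are not flagged have limited influence. Let $\mathbf E(\mathbf w)=\mathbf A(\mathbf w)[\mathbf I-\phi_\lambda\{\mathbf A(\mathbf w)\}]$ be the residual left by the smooth cut-off.

**Proposition 1** *Let $\mathbf w\in(0,1]^n$ and suppose that $\theta=\ell(S^c)<1$. Then, in nuclear norm,*
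$$
\|\mathbf E(\mathbf w)_{SS}-\mathbf E(\mathbf w_S)_{SS}\|_*\le\lambda\theta/(1-\theta).
$$

For balanced weights with $\mu=r/n$ and $|S^c|=m$, we have $\theta\le rm/n$. With the weights held fixed, the effect of the outliers on the bulk is therefore at most linear in small contamination levels.

### 3.3 Embedding guarantee

The next theorem turns leverages into bounds on the strain. It holds for any weights, so it can be used to check the output of an unfinished run.

**Theorem 4** *Let $\mathbf w\in(0,1]^n$, and let $\theta>0$ be at least the sum of the $m$ largest leverages. Let $R$ contain every $i$ with $w_i<1$, and put $T=R^c$.*

*(a) If $\kappa>0$ and $q\ge p+2\theta(1+\kappa)^2/\kappa$, then*
$$
\sigma_q^\pm(T)\le\tau^\pm+\lambda^2\,[\,p+1+2\theta(1+\kappa)^2-\ell(R)\,]_+ .
$$

*(b) If $\theta<1/4$ and $\beta=8\theta/(1-4\theta)$, then*
$$
\sigma_p(T)\le(1+\beta)\tau+\lambda^2\,[\,p+1+\beta-\ell(R)\,]_+ .
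$$

For balanced weights we may take $\theta=m\mu$, and each down-weighted object contributes $\mu$ to $\ell(R)$. The brackets therefore vanish once enough objects are down-weighted. To obtain Theorem 1(a) and (b), we fix $\mu$ and lower $\lambda$ until the budget of deletions is used up.

### 3.4 Convergence of the weights

Define
$$
f(\mathbf w)=\log\sum_iw_i+\frac12\log\det\{\mathbf I+\mathbf A(\mathbf w)^2/\lambda^2\}-\mu\sum_i\log w_i ,
$$
and let $\Lambda=\frac12\log\det(\mathbf I+\mathbf A^2/\lambda^2)$. Note that $\Lambda\le n\log(1+\|\mathbf A\|_F/\lambda)$.

**Theorem 5** *Let $\mathbf K$ be symmetric and $\mu\ge2/n$. The function $f$ is convex in $\log\mathbf w$ and has a unique minimizer on $(0,1]^n$, which is the only balanced weight vector. From any $\mathbf w\in(0,1]^n$, the update in step 3 satisfies*
$$
f(\mathbf w)-f(\mathbf w')\ge\frac\mu2\sum_i(1-w_i/w_i')^2, \tag{4}
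$$
*and repeated updates converge to the minimizer. Algorithm 1 stops after at most $1+288n\Lambda/(\mu\log^2c)$ updates, at a point where $f\le\min f+4(c-1)\Lambda$.*

The number of down-weighted objects can jump as $\lambda$ changes. The following result deals with this.

**Proposition 2** *Let $\mu\ge2/n$, $c\in(1,2]$, $\lambda_0>0$ and an integer $s\ge0$ be given. In time polynomial in $n$, $1/(c-1)$ and $\log(2+\|\mathbf A\|_F/\lambda_0)$, one can find $\lambda\ge\lambda_0$, $c$-balanced weights $\mathbf w$ and a set $R\supseteq\{i:w_i<1\}$ such that*

- *$\ell_i\ge\mu/c$ for all $i\in R$, and*
- *either $|R|=s$, or $|R|\le s$ and $\lambda=\lambda_0$.*

## 4 Examples

### 4.1 Why the embedding must be recomputed

Take a centered bulk in $\mathbb R^p$. Add $m=2q$ outliers at $\pm L\mathbf g_1,\dots,\pm L\mathbf g_q$, where the $\mathbf g_j$ are orthonormal and orthogonal to the bulk. Then $\tau=0$.

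For large $L$, the $q$ leading eigenvectors of $\mathbf A$ vanish on the bulk. WKPP with dimension parameter $q$ keeps these eigenvectors fixed. It therefore maps the entire bulk to one point, whatever the weight function and the number of iterations. Each procedure of Theorem 1 has strain at most $\delta$ on the objects it keeps.

### 4.2 Why one bulk object is lost per outlier

Place $n\ge2m$ points on a parabola and slightly lengthen the distances within $m$ disjoint pairs. The result is still a metric. Deleting either member of each pair leaves an exactly planar set, so the data admit $2^m$ equally good explanations. A rule that is certain to flag all outliers must flag all $2m$ of these objects.

## 5 Discussion

Reweighting by Mahalanobis distances gives a provably robust embedding of metric space data, provided that it re-embeds the data and uses both signs of the spectrum. Heinonen et al. (2025) observed that too large a dimension was less harmful than too small a one. For the modified iteration, Theorem 1 quantifies a benefit of extra pseudo-Euclidean dimensions: they reduce the guaranteed number of deletions from order $pm$ to about $2m$.

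The results have limits. They concern Algorithm 1 and not the original WKPP iteration. They give no strain bound for deleted objects or for test points. The constants are not optimized, the search in Proposition 2 is designed for the proof, and we report no experiments.

Two questions remain open. Theorem 2(i) excludes a constant factor in Theorem 1(b), but does not show that the factor must be linear in $p$. We also do not know whether $O(p/\varepsilon)$ coordinates suffice in Theorem 1(a).

## Appendix A: Weighted centering and known hardness results

Below, $\mathrm i$ is the imaginary unit and $\phi=\phi_1$. Dividing $\mathbf K$ by $\lambda$ lets us assume $\lambda=1$ whenever the resolution is fixed. For real symmetric $\mathbf M$,
$$
\phi(\mathbf M)=\mathbf I-\operatorname{Re}(\mathbf I+\mathrm i\mathbf M)^{-1}. \tag{A1}
$$

**Lemma 1** *Let $\lambda=1$, $\mathbf w\in(0,\infty)^n$ and $\mathbf M_L=\mathbf W^{1/2}(\mathbf K+L\mathbf 1\mathbf 1^\top)\mathbf W^{1/2}$. As $L\to\infty$,*
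$$
(\mathbf I+\mathrm i\mathbf M_L)^{-1}\to\{\mathbf I+\mathrm i\mathbf A(\mathbf w)\}^{-1}-\mathbf v\mathbf v^\top,\qquad \phi(\mathbf M_L)_{ii}\to\ell_i,
$$
$$
L^{-2}\det(\mathbf I+\mathbf M_L^2)\to P(\mathbf w):=\Big(\sum_iw_i\Big)^2\det\{\mathbf I+\mathbf A(\mathbf w)^2\}.
$$

*Proof* Use an orthonormal basis whose first vector is $\mathbf v$. Only the $(1,1)$ entry of $\mathbf M_L$ depends on $L$, and it equals $L\sum_iw_i+O(1)$. The complementary diagonal block is $\mathbf A(\mathbf w)$ restricted to $\mathbf v^\perp$. The claims follow from block inversion, (A1) and $\det(\mathbf I+\mathbf M_L^2)=|\det(\mathbf I+\mathrm i\mathbf M_L)|^2$. □

**Lemma 2** *Let $\mathbf 0\le\mathbf w'\le\mathbf w$ with $\mathbf w'\ne\mathbf 0$. For every $j$, the $j$th largest singular value of $\mathbf A(\mathbf w')$ is at most that of $\mathbf A(\mathbf w)$. The same holds for the positive eigenvalues and for the moduli of the negative eigenvalues, each list being padded with zeros.*

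*Proof* Put $\mathbf C=\operatorname{diag}(\sqrt{w_i'/w_i})(\mathbf I-\mathbf v'\mathbf v'^\top)$, with $0/0=0$. This is a contraction with $\mathbf v^\top\mathbf C=\mathbf 0$, so $\mathbf A(\mathbf w')=\mathbf C^\top\mathbf A(\mathbf w)\mathbf C$. The min-max principle gives the claims. □

We use two published hardness results. In both, $\zeta>0$ is an arbitrarily small constant.

**Fact 1** (Guruswami and Raghavendra 2009) Given linear equations with integer coefficients, it is NP-hard to distinguish the case where an integer assignment satisfies at least a fraction $1-\zeta$ of them from the case where no real assignment satisfies more than a fraction $\zeta$.

**Fact 2** (Khot and Regev 2008) Under the Unique Games Conjecture, it is NP-hard to distinguish graphs on $k$ vertices with an independent set of size at least $(1/2-\zeta)k$ from those with none larger than $\zeta k$.

## Appendix B: Proofs

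**Proof of Theorem 3** Take $\lambda=1$ and $O=S^c$. We first show that every real symmetric $\mathbf M$ satisfies
$$
\operatorname{tr}\phi(\mathbf M)_{SS}-\operatorname{tr}\phi(\mathbf M)_{OO}\le\operatorname{tr}\phi(\mathbf M_{SS}). \tag{B1}
$$
This is trivial if $O$ is empty. Otherwise put
$$
\mathbf X=\mathbf I+\mathrm i\mathbf M_{SS},\qquad \mathbf C=\mathbf M_{SO},\qquad \mathbf Z=\mathbf I+\mathrm i\mathbf M_{OO}+\mathbf C^\top\mathbf X^{-1}\mathbf C .
$$
The diagonal blocks of $\mathbf G=(\mathbf I+\mathrm i\mathbf M)^{-1}$ are
$$
\mathbf G_{OO}=\mathbf Z^{-1},\qquad \mathbf G_{SS}=\mathbf X^{-1}-\mathbf X^{-1}\mathbf C\mathbf Z^{-1}\mathbf C^\top\mathbf X^{-1}.
$$
Let $\mathbf V$ be $\mathbf X^{-1}\mathbf C$ stacked on top of $\mathbf I_{|O|}$. Since $\mathbf X^\top=\mathbf X$, we have $\mathbf V^\top\mathbf V=\mathbf I+\mathbf C^\top\mathbf X^{-2}\mathbf C$. By (A1), the left side of (B1) equals
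$$
\operatorname{tr}\phi(\mathbf M_{SS})-|O|+\operatorname{Re}\operatorname{tr}(\mathbf Z^{-1}\mathbf V^\top\mathbf V).
$$

With the conjugate transpose in place of the transpose,
$$
\mathbf Q:=\mathbf V^*\mathbf V=\mathbf I+\mathbf C^\top(\mathbf I+\mathbf M_{SS}^2)^{-1}\mathbf C=\operatorname{Re}\mathbf Z .
$$
This matrix is real and positive definite. Hence $\mathbf Z=\mathbf Q^{1/2}(\mathbf I+\mathrm i\mathbf Y)\mathbf Q^{1/2}$ for a real symmetric $\mathbf Y$, and $\mathbf U=\mathbf V\mathbf Q^{-1/2}$ has operator norm one. Therefore
$$
\operatorname{tr}(\mathbf Z^{-1}\mathbf V^\top\mathbf V)=\operatorname{tr}\{(\mathbf I+\mathrm i\mathbf Y)^{-1}\mathbf U^\top\mathbf U\}
$$
is the trace of an $|O|\times|O|$ contraction. Its real part is at most $|O|$, which proves (B1).

Now take $\mathbf M=\mathbf M_L$ and apply Lemma 1 to the whole sample and to $S$. This gives the first inequality in (3). By Lemma 2, $\operatorname{tr}\phi\{\mathbf A(\mathbf w_S)\}\le\operatorname{tr}\phi(\mathbf A_S)$. Bounding $\phi(x)$ by 1 for the $p$ eigenvalues of largest modulus, and by $x^2$ for the rest, gives the second inequality. □

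**Proof of Corollary 2** Each down-weighted object of $S$ contributes $\mu$ to $\ell(S)$, and $\ell(S^c)\le m\mu$. Apply (3). □

**Proof of Proposition 1** Keep the notation of the proof of Theorem 3, with $\mathbf M=\mathbf M_L$. Let $\theta_L=\operatorname{tr}\phi(\mathbf M)_{OO}$, which is below 1 for large $L$. Block inversion gives
$$
\mathbf G_{SS}-\mathbf X^{-1}=\mathbf G_{SO}\mathbf G_{OO}^{-1}\mathbf G_{SO}^\top .
$$
Since $(\mathbf I-\mathbf G)^*(\mathbf I-\mathbf G)=\phi(\mathbf M)$, we have $\|\mathbf G_{SO}\|_F^2\le\theta_L$. The Hermitian part of $\mathbf G_{OO}$ is at least $(1-\theta_L)\mathbf I$, so $\|\mathbf G_{OO}^{-1}\|_{\rm op}\le1/(1-\theta_L)$. The displayed difference thus has nuclear norm at most $\theta_L/(1-\theta_L)$. Take imaginary parts and use Lemma 1. □

**Proof of Theorem 4** Take $\lambda=1$. Let $S$ attain $\tau^\pm$ in part (a) and $\tau$ in part (b). Leverages do not increase when the resolution grows, and at resolution $\rho$ they sum to $1+\operatorname{tr}\phi_\rho\{\mathbf A(\mathbf w)\}$. Theorem 3 therefore gives
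$$
\operatorname{tr}\phi_\rho\{\mathbf A(\mathbf w)\}-\operatorname{tr}\phi_\rho\{\mathbf A(\mathbf w_S)\}\le2\theta\qquad\text{for all }\rho\ge1. \tag{B2}
$$
We also use the identity
$$
x^2-a^2=\rho^2(1+x^2/\rho^2)(1+a^2/\rho^2)\{\phi_\rho(x)-\phi_\rho(a)\}. \tag{B3}
$$

Split the spectral decomposition as $\mathbf A(\mathbf w)=\mathbf B+\mathbf N$. In (a), $\mathbf B$ holds the $q$ eigenvalues of largest modulus. In (b), it holds the $p$ largest positive ones, or all of them if there are fewer. On $T\times T$ the weights equal one, so the entries of $\mathbf A(\mathbf w)$ there have the form $K_{ij}-u_i-u_j$. By (1), the strain of $T$ is at most
$$
\|\mathbf N\|_F^2-\sum_{i\in R}(\mathbf N^2)_{ii}\ \le\ \|\mathbf N\|_F^2+1+\operatorname{tr}\phi(\mathbf B)-\ell(R). \tag{B4}
$$
Here we used $\mathbf N^2\succeq\phi(\mathbf N)=\phi\{\mathbf A(\mathbf w)\}-\phi(\mathbf B)$.

*(a)* Let $x_j$ and $a_j$ be the singular values of $\mathbf A(\mathbf w)$ and $\mathbf A(\mathbf w_S)$, in decreasing order and padded with zeros. By Lemma 2, $a_j\le x_j$ and $\sum_{j>p}a_j^2\le\tau^\pm$. The numbers $g_j(\rho)=\phi_\rho(x_j)-\phi_\rho(a_j)$ are non-negative, and by (B2) they sum to at most $2\theta$. Put $z=x_{q+1}^2$.

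Suppose first that $z\le\kappa$. For $j>q$, (B3) gives $x_j^2\le a_j^2+(1+\kappa)^2g_j(1)$. For $j\le q$, we have $\phi(x_j)\le\min(1,a_j^2)+g_j(1)$. Hence
$$
\|\mathbf N\|_F^2+\operatorname{tr}\phi(\mathbf B)\le\tau^\pm+p+2\theta(1+\kappa)^2,
$$
and (B4) gives the claim.

Suppose next that $z>\kappa$, and take $\rho^2=z/\kappa>1$. For every $j$,
$$
\min(x_j^2,z)-a_j^2\le\rho^2(1+\kappa)^2g_j(\rho).
$$
This is trivial if the left side is negative, and follows from (B3) otherwise. Summing over $j>p$ gives
$$
(q-p)z+\|\mathbf N\|_F^2-\tau^\pm\le2\theta(1+\kappa)^2z/\kappa .
$$
By the assumption on $q$, we get $\|\mathbf N\|_F^2\le\tau^\pm$. The left side of (B4) then gives the claim.

*(b)* Take $\rho^2=\max(1,\tau)$. Pair the positive eigenvalues of $\mathbf A(\mathbf w)$ and $\mathbf A(\mathbf w_S)$ in decreasing order, and do the same for the moduli of the negative ones. By Lemma 2, each pair $(x,a)$ has $x\ge a$. By (B2), the differences $\phi_\rho(x)-\phi_\rho(a)$ sum to at most $2\theta$.

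Over the pairs belonging to $\mathbf N$, Lemma 2 also gives $\sum a^2\le\tau$. For these pairs $\phi_\rho(a)\le1/2$, and so $\phi_\rho(x)\le1/2+2\theta$. Since $1+x^2/\rho^2=1/\{1-\phi_\rho(x)\}$, (B3) yields
$$
x^2-a^2\le\frac{4\rho^2}{1-4\theta}\{\phi_\rho(x)-\phi_\rho(a)\}.
$$
Thus $\|\mathbf N\|_F^2\le\tau+\beta\rho^2\le(1+\beta)\tau+\beta$. Insert this and $\operatorname{tr}\phi(\mathbf B)\le p$ into (B4). □

**Proof of Theorem 5** Take $\lambda=1$. Write $\mathbf t=\log\mathbf w$ and $w^I=\prod_{i\in I}w_i$.

*Convexity.* By the Cauchy–Binet formula, a real symmetric $\mathbf M$ satisfies
$$
\det(\mathbf I+\mathbf M^2)=\sum_{|I|=|J|}\det(\mathbf M_{IJ})^2 .
$$
Each minor of $\mathbf K+L\mathbf 1\mathbf 1^\top$ is affine in $L$. If $c_{IJ}$ is its slope, Lemma 1 shows that
$$
P(\mathbf w)=\sum_{|I|=|J|}c_{IJ}^2\,w^Iw^J. \tag{B5}
$$
Therefore $F=\frac12\log P$ is convex in $\mathbf t$, and so is $f=F-\mu\sum_it_i$.

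Direct differentiation gives $\partial_{t_i}\frac12\log\det(\mathbf I+\mathbf M_L^2)=\phi(\mathbf M_L)_{ii}$. The coefficients of the polynomial $L^{-2}\det(\mathbf I+\mathbf M_L^2)$ converge, so $\partial_{t_i}F=\ell_i$. Balancedness is thus exactly the optimality condition for $f$ on $\{\mathbf t\le\mathbf 0\}$.

The AM–GM inequality and $\mu\ge2/n$ give
$$
f(\mathbf w)\ge\log n+\frac\mu2\|\mathbf t\|_1,\qquad\text{while}\qquad f(\mathbf 1)=\log n+\Lambda. \tag{B6}
$$
So the sublevel sets are compact. If $\mathbf A=\mathbf 0$, (B6) shows that $\mathbf 1$ is the only minimizer. Otherwise $P$ contains every monomial $w_i^2$ and some monomial of higher degree. Its exponents then affinely span $\mathbb R^n$, and $F$ is strictly convex.

*Descent.* Let $d_i=w_i'/w_i$, $\boldsymbol\Delta=\operatorname{diag}(d_i)$ and $\mathbf M'=\boldsymbol\Delta^{1/2}\mathbf M\boldsymbol\Delta^{1/2}$. Using $2d^Id^J\le(d^I)^2+(d^J)^2$ and the symmetry of $\mathbf M$,
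$$
\det(\mathbf I+\mathbf M'^2)\le\sum_{|I|=|J|}(d^I)^2\det(\mathbf M_{IJ})^2=\det(\mathbf I+\mathbf M\boldsymbol\Delta^2\mathbf M).
$$
By concavity of $\log\det$, the logarithm of the right side is at most $\log\det(\mathbf I+\mathbf M^2)+\sum_i\phi(\mathbf M)_{ii}(d_i^2-1)$. Taking $\mathbf M=\mathbf M_L$ and letting $L\to\infty$, we obtain
$$
f(\mathbf w')-f(\mathbf w)\le\sum_i\Big\{\frac{\ell_i}2(d_i^2-1)-\mu\log d_i\Big\}.
$$
The update has $\ell_i\le\mu/d_i^2$, with equality if $w_i'<1$, and in particular if $d_i<1$. The $i$th term is therefore at most
$$
\frac\mu2(1-d_i^{-2}-2\log d_i)\le-\frac\mu2(1-d_i^{-1})^2 .
$$
This proves (4). The iterates stay in a compact set and their steps tend to zero. The update is continuous, so every limit point is a fixed point, and fixed points are balanced. Hence the iterates converge to the minimizer.

*Number of updates.* By (B5), $\ell_i$ is a ratio of polynomials with non-negative coefficients and degree at most two in each variable. Consequently,
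$$
|\log\ell_i(\mathbf t+\mathbf h)-\log\ell_i(\mathbf t)|\le4\|\mathbf h\|_1. \tag{B7}
$$
Suppose that an update lowers $f$ by at most $\xi\le\mu/8$. By (4), $|1-d_i^{-1}|\le1/2$, and so $|\log d_i|\le2|1-d_i^{-1}|$. Combining (4), (B7) and the relation between $\ell_i$ and $\mu/d_i^2$, we find that
$$
\|\mathbf t'-\mathbf t\|_1\le\gamma(\xi):=\sqrt{8n\xi/\mu}\quad\text{and}\quad\mathbf w'\text{ is }e^{6\gamma(\xi)}\text{-balanced}. \tag{B8}
$$
Take $\xi=\mu\log^2c/(288n)$, so that $e^{6\gamma(\xi)}=c$. By (B6), at most $\Lambda/\xi$ updates lower $f$ by more than $\xi$. This gives the stated count.

Finally, let $\mathbf t$ be the output and $\mathbf t^\star$ the minimizer. Convexity, $c$-balancedness and (B6) give
$$
f(\mathbf w)-\min f\le\sum_i(\ell_i-\mu)(t_i-t_i^\star)\le(c-1)\mu\|\mathbf t-\mathbf t^\star\|_1\le4(c-1)\Lambda .
$$
In the middle step, the coordinates with $t_i=0$ are covered because $t_i-t_i^\star\ge0$. □

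**Proof of Proposition 2** Choose $\xi\le\mu/24$ so small that $\gamma=\gamma(3\xi)$ satisfies $e^{8(\xi+\gamma)}\le\sqrt c$. We can take $1/\xi$ polynomial in $n$ and $1/(c-1)$.

At $\lambda_1=\lambda_0+\sqrt n\|\mathbf A\|_F$, the weights $\mathbf 1$ have $\ell_i\le2/n$ and are balanced. Let $\log\lambda$ decrease from $\log\lambda_1$ to $\log\lambda_0$ in steps of at most $\xi/n$. At each grid point, use Theorem 5 to compute a point $\mathbf t$ whose value of $f$ is within $\xi$ of the minimum.

Since $|\partial f/\partial\log\lambda|\le n$, two successive points are both within $3\xi$ of the minimum at the later resolution. By convexity, so is the segment between them, and by (B6) its length is polynomial. Divide each segment into steps of $\ell_1$-length at most $\xi$, and apply one update to every point obtained.

By (B8), this produces a sequence of $\sqrt c$-balanced weight vectors, starting at $\mathbf 1$ and ending at resolution $\lambda_0$. Leverages depend on $(\mathbf w,\lambda)$ only through $\mathbf w/\lambda$. So by (B7), the leverages of successive members differ by a factor of at most $e^{4(2\xi+2\gamma)}\le\sqrt c$.

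If no member has more than $s$ down-weighted objects, return the last one with its set of down-weighted objects. Otherwise, take the first member that has more than $s$, and let $\mathbf w$ be its predecessor. Every object down-weighted in either of the two has leverage at least $\mu/c$ under $\mathbf w$. Among these objects, choose a set $R$ of size $s$ that contains $\{i:w_i<1\}$. □

**Proof of Theorem 1(a) and (b)** In each case we choose $s$, $c$, $\theta$ and $\lambda_0$, put $\mu=\theta/(cm)$, and apply Proposition 2. The $m$ largest leverages then sum to at most $\theta$. If $|R|=s$, we also have $\ell(R)\ge s\theta/(c^2m)$. We return $T=R^c$.

For (a), take
$$
s=\lceil(2+\varepsilon)m\rceil,\quad \kappa=\frac\varepsilon{20},\quad c=1+\kappa,\quad \theta=\frac{3(p+1)}\varepsilon,\quad \lambda_0^2=\frac\delta{p+1+3\theta}.
$$
Then $\mu\ge2/n$, and $q\ge p+2\theta c^2/\kappa$ because $2\theta c^2/\kappa\le133(p+1)/\varepsilon^2$. Moreover,
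$$
(2+\varepsilon)c^{-2}-2c^2\ge\varepsilon-8\kappa-2\varepsilon\kappa-2\kappa^2\ge\varepsilon/3 .
$$
If $|R|=s$, the bracket in Theorem 4(a) therefore vanishes. Otherwise $\lambda=\lambda_0$, and the additive term is at most $\delta$.

For (b), take
$$
s=\lceil13(p+2)m/\varepsilon\rceil,\quad c^2=\frac{13}{12},\quad \theta=\frac\varepsilon{12},\quad \lambda_0^2=\frac\delta{p+2}.
$$
If $s\ge n$, the empty set suffices. Otherwise $\mu\ge c(p+2)/s\ge2/n$. We have $\beta\le\varepsilon\le1$, and $|R|=s$ implies $\ell(R)\ge p+2$. Theorem 4(b) concludes in the same way. □

The proof of part (c) uses three standard devices: leverage sampling (Drineas et al. 2008), maximal-volume rows (Goreinov and Tyrtyshnikov 2001), and the following instance of pipage rounding (Ageev and Sviridenko 2004).

**Lemma 3** *Given numbers $e_{ij}\ge0$ and an integer $k\ge0$, one can in polynomial time delete at most $2k$ indices so that the sum of the remaining $e_{ij}$ is no larger than after any deletion of at most $k$ indices.*

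*Proof* Minimize $\sum_{i\ne j}e_{ij}(1-x_i-x_j)_++\sum_ie_{ii}(1-x_i)$ over $x_i\in[0,1]$ with $\sum_ix_i\le k$. This linear program relaxes the deletion problem. With $y_i=\min(1,2x_i)$, the quantity
$$
\sum_{i\ne j}e_{ij}(1-y_i)(1-y_j)+\sum_ie_{ii}(1-y_i)
$$
is termwise at most the optimal value. It is concave along any direction that raises one coordinate and lowers another equally. We can thus make all but one coordinate integral without increasing it or changing $\sum_iy_i$. Round the last coordinate up and delete the indices with $y_i=1$. □

**Proof of Theorem 1(c)** Put $\eta=\varepsilon/15$ and $k=\lceil12(p+1)^2/\eta^2\rceil$. Call a matrix *admissible* if it has the form $\mathbf B+\mathbf u\mathbf 1^\top+\mathbf 1\mathbf u^\top$ with $\mathbf B\succeq0$ of rank at most $p$.

Let $S$ attain $\tau$. Classical MDS gives $\mathbf K_{SS}=\mathbf K_0+\mathbf N$, where $\mathbf K_0=\mathbf B+\mathbf u\mathbf 1^\top+\mathbf 1\mathbf u^\top$ is admissible and $\|\mathbf N\|_F^2=\tau$. Let the $r\le p+1$ columns of $\mathbf U$ be an orthonormal basis for the span of $\mathbf 1$ and the columns of $\mathbf B$. Then $\mathbf N\mathbf U=\mathbf 0$.

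*A few columns suffice.* Draw $k$ indices independently, choosing $i$ with probability $\omega_i=\|\mathbf U_{i\cdot}\|^2/r$. Let $\boldsymbol\Omega$ be diagonal, with $\Omega_{ii}$ equal to the number of draws of $i$ divided by $k\omega_i$. Computing variances gives
$$
\mathrm E\|\mathbf U^\top\boldsymbol\Omega\mathbf U-\mathbf I\|_F^2\le r^2/k,\qquad \mathrm E\|\mathbf N\boldsymbol\Omega\mathbf U\|_F^2\le r\tau/k .
$$
By Markov's inequality, some draw makes these two norms at most $1/2$ and $\eta\sqrt\tau/2$. Then $\mathbf X=\boldsymbol\Omega\mathbf U(\mathbf U^\top\boldsymbol\Omega\mathbf U)^{-1}$ has at most $k$ non-zero rows, with $\mathbf U^\top\mathbf X=\mathbf I$ and $\|\mathbf N\mathbf X\|_F\le\eta\sqrt\tau$.

Let $\mathbf P$ project onto the span of $\mathbf 1$ and the drawn columns of $\mathbf K_{SS}$. We have $(\mathbf I-\mathbf P)\mathbf K_{SS}\mathbf X=\mathbf 0$ and $(\mathbf I-\mathbf P)\mathbf K_0=(\mathbf I-\mathbf P)\mathbf K_0\mathbf U\mathbf U^\top$. Hence $(\mathbf I-\mathbf P)\mathbf K_0=-(\mathbf I-\mathbf P)\mathbf N\mathbf X\mathbf U^\top$, and
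$$
\|\mathbf K_{SS}-\mathbf P\mathbf K_0\mathbf P\|_F\le(1+2\eta)\sqrt\tau. \tag{B9}
$$

*A bounded basis.* From $\mathbf 1$ and the drawn columns of $\mathbf K$, select $k'\le k+1$ vectors, including $\mathbf 1$, whose restrictions to $S$ form a basis for the range of $\mathbf P$. Collect them in $\mathbf Y\in\mathbb R^{n\times k'}$. Choose a set $I\subseteq S$ of $k'$ rows maximizing $|\det\mathbf Y_{I\cdot}|$, and put $\mathbf Z=\mathbf Y\mathbf Y_{I\cdot}^{-1}$. Then $\mathbf Z\mathbf 1=\mathbf 1$. By Cramer's rule, $S$ is contained in $T_0=\{i:\max_l|Z_{il}|\le1\}$.

The matrix $\mathbf M_0=(\mathbf P\mathbf K_0\mathbf P)_{II}$ is admissible. So $\mathbf Z\mathbf M_0\mathbf Z^\top$ is admissible on the whole sample, and it equals $\mathbf P\mathbf K_0\mathbf P$ on $S\times S$.

*Enumeration.* Since $\tau\le\|\mathbf A\|_F^2$, one of logarithmically many values $\rho=2^j\sqrt{\delta/2}$ lies between $\sqrt{\tau+\delta/2}$ and twice that number. For this value, (B9) places every entry of $\mathbf M_0$ within $2\rho$ of the corresponding entry of $\mathbf K_{II}$.

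Enumerate $\rho$, the columns, the set $I$, and all matrices $\mathbf M$ in this box on a grid of mesh $\eta\rho/(nk'^2)$. For fixed $p$ and $\varepsilon$, there are polynomially many candidates. For each candidate with $m'=m-(n-|T_0|)\ge0$, apply Lemma 3 on $T_0$ with budget $m'$ and $e_{ij}=(\mathbf K-\mathbf Z\mathbf M\mathbf Z^\top)_{ij}^2$. The resulting set $T$ omits at most $2m$ objects. Return the one with the least strain.

For the correct candidate, $\mathbf Z(\mathbf M-\mathbf M_0)\mathbf Z^\top$ has Frobenius norm at most $\eta\rho$ on $T_0\times T_0$. Lemma 3 and (B9) then give
$$
\sqrt{\sigma_p(T)}\le(1+2\eta)\sqrt\tau+2\eta\rho\le(1+6\eta)\sqrt{\tau+\delta/2}.
$$
Since $(1+6\eta)^2\le1+\varepsilon\le2$, the claim follows. □

**Proof of Corollary 1** Restrict the two residual matrices in (1) to $G\times G$ and double center them. This removes the additive terms and does not increase the norms. The left side is thus at most $\sqrt{\sigma_p(S)}+\sqrt{(1+\varepsilon)\tau+\delta}$, and $\tau\le\sigma_p(S)$. □

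**Proof of Theorem 2** If $\mathbf D$ is an integer matrix, so is $2|T|^2\mathbf A_T$. Its non-zero eigenvalues have a non-zero integer product and are at most exponentially large, so none is more than exponentially small. We may therefore choose $\delta$, with $\log(1/\delta)$ polynomial in the input length, so that a strain of at most $\delta$ must be zero. Zero strain can be checked exactly in polynomial time.

*(i)* Take equations $\mathbf a_l^\top\boldsymbol\beta=b_l$ in $d$ unknowns from Fact 1, with $\zeta=\alpha/2$. Fix an integer $N>6/\alpha$. Number the objects $t=1,\dots,n$, and assign $N$ of them to each equation. If $t$ is assigned to equation $l$, put
$$
\mathbf x_t=(t,\ t^2,\ t^3\mathbf a_l),\qquad y_t=t^3b_l .
$$
Call a set $T$ *consistent* if $y_t=\gamma_0+\boldsymbol\gamma^\top\mathbf x_t$ on $T$ for some $\gamma_0$ and $\boldsymbol\gamma$. By Cramer's rule, we can compute an integer $L$ of polynomial length such that every consistent set has a solution with $\|\boldsymbol\gamma\|^2<L$. Define
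$$
D_{st}=L\|\mathbf x_s-\mathbf x_t\|^2-(y_s-y_t)^2 .
$$

On a consistent set, $D_{st}=(\mathbf x_s-\mathbf x_t)^\top(L\mathbf I-\boldsymbol\gamma\boldsymbol\gamma^\top)(\mathbf x_s-\mathbf x_t)$. These are the squared distances of distinct points in $\mathbb R^{d+2}$. Any three objects are consistent, by quadratic interpolation, so $\sqrt{D_{st}}$ is a metric.

If $T$ is inconsistent, some vector $\mathbf z$ supported on $T$ has $\sum z_t=0$, $\sum z_t\mathbf x_t=\mathbf 0$ and $\sum z_ty_t\ne0$. Then $\mathbf z^\top\mathbf A_T\mathbf z=-(\sum z_ty_t)^2<0$. Hence the Euclidean subsets are exactly the consistent ones.

An assignment satisfying a fraction $1-\zeta$ of the equations gives a consistent set of at least $(1-\alpha)n$ objects. Conversely, let $T$ be consistent with $\boldsymbol\gamma=(\gamma_1,\gamma_2,\boldsymbol\beta)$. Its objects from equation $l$ are roots of
$$
t^3(b_l-\mathbf a_l^\top\boldsymbol\beta)-\gamma_2t^2-\gamma_1t-\gamma_0 .
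$$
An equation violated by $\boldsymbol\beta$ thus contributes at most three objects. In the second case of Fact 1, $|T|/n\le\zeta+3/N<\alpha$. This proves the first assertion.

For the second assertion, use the first with $\alpha<1/(C+1)$, and run the algorithm with $p=n$ and $m=\lfloor\alpha n\rfloor$. In the first case $\tau=0$, so the output is a Euclidean set of at least $\alpha n$ objects. In the second case no such set exists.

*(ii)* Take a graph on $k$ vertices from Fact 2, with $\zeta$ so small that $(\alpha/2-2\zeta)2^{-q-6}>\zeta$. Put $m=\lfloor(1/2+\zeta)k\rfloor$, and add isolated vertices until $m\le\alpha n$. Let $\boldsymbol\Gamma$ be the adjacency matrix, and define
$$
\mathbf x_i=(i,i^2),\qquad D_{ij}=L\|\mathbf x_i-\mathbf x_j\|^2+\Gamma_{ij}.
$$
No three of the integer points $\mathbf x_i$ are collinear, so $\sqrt{D_{ij}}$ is a metric for a suitable integer $L$ of polynomial length. Independent sets are planar, and hence $\tau=0$ in the first case of Fact 2.

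In that case the algorithm returns a set $T$ with $\sigma_q^\pm(T)=0$. It contains a set $T'$ of at least $(\alpha/2-2\zeta)k$ original vertices. We show that such a set cannot exist in the second case.

By (1), $\mathbf D_{T'T'}$ has rank at most $q+2$. A matrix of squared planar distances has rank at most 4, so $\boldsymbol\Gamma_{T'T'}$ has rank at most $q+6$. A zero-one matrix of this rank has at most $2^{q+6}$ distinct rows. Vertices with equal rows are non-adjacent, because the diagonal is zero. So the original graph has an independent set of size at least $2^{-q-6}|T'|>\zeta k$, which the second case excludes. □
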